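# How far an experiment must leave a set to certify its invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete-time linear system with a bounded disturbance, we ask how far an experiment must leave a set $\mathcal S$ if its data are to certify that $\mathcal S$ is robustly invariant or $\lambda$-contractive. The only prior knowledge is a symmetric disturbance set containing $\varepsilon\mathcal S$. Suppose that the disturbance during the experiment is at most a fraction $\theta<1/(1+\lambda-\varepsilon)$ of its bound. Then, for every plant, a certifying experiment from the origin reaches states whose size relative to $\mathcal S$ is at least exponential in the controllability index. The bound is explicit, holds for all inputs, lengths and design methods, and is attained by a suitable plant and set. For fixed $\lambda,\varepsilon,\theta$, the states recorded outside $\mathcal S$ span all but a bounded number of dimensions per input. The threshold on $\theta$ is exact. For centered zonotopes and ellipsoids and any $\theta<1$, a certifying single-input experiment from the origin must still be exponentially large or exponentially long in the state dimension.

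## 1. INTRODUCTION

Direct data-driven control replaces the model of a plant with the record of an experiment. For a controllable linear system without noise, one persistently exciting trajectory describes all the others (Willems et al., 2005) and suffices for feedback design (De Persis and Tesi, 2020). Its amplitude is irrelevant, so it can be kept as close to the origin as desired.

Bisoffi et al. (2019) applied this approach to state constraints. From one experiment and a linear program, they obtain a gain that makes a given polyhedral set $\mathcal S$ $\lambda$-contractive. For noisy data they give a sufficient condition for robust invariance, which Bisoffi et al. (2023) replace with a necessary and sufficient one. Ellipsoidal sets are treated by Zhong et al. (2022). These tests take the data as given, although the constraints $\mathcal S$ matter during the experiment too. Bisoffi et al. (2023) list the design of experiments that respect them as future work.

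Two other lines of research are related. Ahmadi et al. (2023) learn dynamics safely, using a prior uncertainty set and repeated choices of the initial state. On the negative side, some families of plants need exponentially many samples to be identified or stabilized (Tsiamis and Pappas, 2021; Tsiamis et al., 2022; Zeng et al., 2023), and Peregudin and Dinh (2026a,b) bound the noise that stabilization experiments with bounded inputs can tolerate. Remark 2 gives a detailed comparison.

Here we ask whether data that certify a constraint can themselves satisfy it and, if not, by how much they must violate it. The simplest case of our answer is the following. Let the disturbance set be symmetric and contain $\varepsilon\mathcal S$, let the experiment start at the origin, and suppose that the disturbance happens to be zero while it runs. If the data certify robust invariance of $\mathcal S$, some recorded state has size at least
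$$
(1-\varepsilon)^{-\nu}-1
$$
relative to $\mathcal S$, where $\nu$ is the controllability index. This holds for *every* plant, and it is an equality for a suitable plant, set and experiment.

The reason is a conflict between two requirements. To tolerate the disturbance, the plant must attenuate signals along the chains of states that the input reaches only with delay. To reveal this attenuation, the experiment must send down the same chains a signal that is still above the noise bound when it arrives. We quantify this conflict exactly, for every level of contractivity and every size of the realized disturbance.

Section 2 states the problem. Section 3 contains the lower bound and the matching construction. Section 4 considers larger disturbances and adaptive controllers. Section 5 gives an example and Section 6 concludes.

**Notation.** A C-set is a compact convex set with the origin in its interior (Blanchini and Miani, 2008). The gauge of a C-set $\mathcal S$ is $|x|_{\mathcal S}:=\min\{\sigma\ge0: x\in\sigma\mathcal S\}$, so that $x\in\mathcal S$ if and only if $|x|_{\mathcal S}\le1$. The Euclidean norm and the 1-norm are $|\cdot|$ and $|\cdot|_1$. The letters $\ell$ and $g$ denote row vectors. A centered zonotope is the linear image of a cube $[-1,1]^d$.

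## 2. PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Problem statement

Consider the system
$$
x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad d\in\mathcal D, \tag{1}
$$
where $A$ and $B$ are unknown and $\mathcal D$ is known. The next assumption holds throughout.

**Assumption 1.** $\mathcal S$ and $\mathcal D$ are C-sets, $\mathcal D=-\mathcal D$, and $\varepsilon\mathcal S\subseteq\mathcal D$, where $0<\varepsilon<\lambda\le1$. We set $\mu:=\lambda-\varepsilon\in(0,1)$.

The set $\mathcal S$ need not be symmetric or polyhedral.

The data consist of one or more finite trajectories of (1), with $T\ge1$ transitions in total. Inputs, states, successor states and unmeasured disturbances are arranged as columns, so that
$$
X_{1,T}=AX_{0,T}+BU_{0,T}+D_{0,T}.
$$
The inputs may be generated in any way, including by feedback and with knowledge of the plant. The pairs *consistent* with the data are
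$$
\mathcal C:=\{(\hat A,\hat B):\text{ each column of }X_{1,T}-\hat AX_{0,T}-\hat BU_{0,T}\text{ is in }\mathcal D\}.
$$

**Definition 1.** The data *certify* $\mathcal S$ if for each $x\in\mathcal S$ there is $u\in\mathbb R^m$ such that
$$
\hat Ax+\hat Bu+d\in\lambda\mathcal S\qquad\forall(\hat A,\hat B)\in\mathcal C,\ \forall d\in\mathcal D. \tag{2}
$$

This is an informativity notion in the sense of van Waarde et al. (2020), and $\lambda=1$ corresponds to robust invariance. It allows nonlinear feedback and unbounded inputs. It is therefore necessary for the success of any method that guarantees the property from the data and $\mathcal D$ alone, including the robust programs of Bisoffi et al. (2019, 2023).

**Definition 2.** The data have *disturbance level* $\theta\in[0,1]$ if each column of $D_{0,T}$ is in $\theta\mathcal D$.

The level is not available to the designer, who only knows $\mathcal D$. For instance, $\theta=1/2$ when $\mathcal D$ includes a safety factor of two. An experiment that is meant to succeed for every admissible disturbance must succeed for $\theta=0$.

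Let $\mathcal X$ be the set of all recorded states. Define the *excursion* of the data and, for $\sigma>0$, the span of the large states:
$$
\rho:=\max_{x\in\mathcal X}|x|_{\mathcal S},\qquad
\mathcal W(\sigma):=\operatorname{span}\{x\in\mathcal X:|x|_{\mathcal S}\ge\sigma\}.
$$
The data are *safe* if $\rho\le1$.

**Problem 1.** For data with disturbance level $\theta$ that certify $\mathcal S$, determine how small $\rho$ and the dimensions of the subspaces $\mathcal W(\sigma)$ can be.

Let $N$ be the number of trajectories that do not start at the origin. Append their initial states to $B$ as columns, and call the result $\bar B$. Set
$$
r_0:=0,\qquad r_k:=\operatorname{rank}\begin{bmatrix}\bar B&A\bar B&\cdots&A^{k-1}\bar B\end{bmatrix}\le(m+N)k .
$$
When $N=0$ and $(A,B)$ is controllable, the least $k$ with $r_k=n$ is the controllability index $\nu$, and $\nu\ge n/m$.

### 2.2 Preliminaries on support functions

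We measure the set, the disturbance and the data in a direction $\ell$ by
$$
p(\ell):=\max_{x\in\mathcal S}|\ell x|,\qquad
q(\ell):=\max_{d\in\mathcal D}|\ell d|,\qquad
h(\ell):=\max_{x\in\mathcal X}|\ell x| .
$$
The functions $p$ and $q$ are norms, $q\ge\varepsilon p$, and $|\ell x|\le p(\ell)|x|_{\mathcal S}$.

For data with disturbance level $\theta$ and any $g$,
$$
\Big(A+\frac{1-\theta}{c}\,wg,\ B\Big)\in\mathcal C\qquad\forall w\in\mathcal D,\ \forall c>h(g). \tag{3}
$$
Indeed, on a transition with state $x$ and disturbance $d$, this pair has residual $d-(1-\theta)(gx/c)w$, which lies in $\theta\mathcal D+(1-\theta)\mathcal D=\mathcal D$. Such rank-one alternatives are customary in the study of informativity. They give the next result.

**Lemma 1.** Let data with disturbance level $\theta<1$ certify $\mathcal S$. For all $\ell$ and all $g\ne0$, we have $h(g)>0$ and
$$
q(\ell)\Big(1+(1-\theta)\frac{p(g)}{h(g)}\Big)\le\lambda p(\ell). \tag{4}
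$$
If moreover $\ell B=0$, then
$$
|\ell Ax|+q(\ell)\Big(1+(1-\theta)\frac{|gx|}{h(g)}\Big)\le\lambda p(\ell)\qquad\forall x\in\mathcal S. \tag{5}
$$

*Proof.* Fix $x\in\mathcal S$ and $u$ as in (2). Apply $\ell$ to (2) for the pairs in (3). Since $w$ and $d$ range independently over the symmetric set $\mathcal D$,
$$
|\ell(Ax+Bu)|+q(\ell)\Big(1+(1-\theta)\frac{|gx|}{c}\Big)\le\lambda p(\ell)\qquad\forall c>h(g).
$$
Taking $\ell\neq0$ and $gx\ne0$ shows that $h(g)>0$. Now let $c\downarrow h(g)$. For $\ell B=0$ this is (5). Dropping the first term and maximizing over $x$ gives (4). ∎

The next result concerns the experiment only.

**Lemma 2.** Let the data have disturbance level $\theta$.

*(i)* If $\ell\bar B=0$, then $h(\ell)\le h(\ell A)+\theta q(\ell)$.

*(ii)* For $k\ge1$ and $\sigma>0$, the subspace
$$
\mathcal L_k(\sigma):=\{\ell:\ \ell A^j\bar B=0\text{ for }0\le j\le k-2,\ \ \ell A^{k-1}\mathcal W(\sigma)=\{0\}\}
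$$
has dimension at least $n-r_{k-1}-\dim\mathcal W(\sigma)$. There is $\sigma'\in[0,\sigma)$ such that
$$
h(\ell A^{k-1})\le\sigma' p(\ell A^{k-1})\qquad\forall\ell\in\mathcal L_k(\sigma). \tag{6}
$$

*Proof.* *(i)* The row $\ell$ annihilates the initial states. Any other recorded state is $Ax+Bu+d$ with $x\in\mathcal X$ and $d\in\theta\mathcal D$, and $\ell B=0$.

*(ii)* The dimension bound follows by counting constraints. Let $\sigma'$ be the largest gauge among the recorded states with gauge below $\sigma$, or zero if there are none. The row $\ell A^{k-1}$ annihilates all other recorded states, which gives (6). ∎

## 3. MINIMAL EXCURSION OF A CERTIFYING EXPERIMENT

The solution to Problem 1 is expressed by the numbers
$$
\theta^\star:=\frac1{1+\mu},\qquad
\rho_k:=\varepsilon\Big(\theta+\big(1-(1+\mu)\theta\big)\sum_{j=1}^k\mu^{-j}\Big),\quad k\ge0. \tag{7}
$$
Note that $\theta^\star>1/2$. For $\theta<\theta^\star$, the sequence $\rho_k$ is increasing and grows like $\mu^{-k}$. For $\theta=\theta^\star$, it is constant.

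**Theorem 1.** Under Assumption 1, let data with disturbance level $\theta\le\theta^\star$ certify $\mathcal S$. Then
$$
\dim\mathcal W(\rho_k)\ge n-r_{k-1}\qquad\forall k\ge1. \tag{8}
$$
In particular, $\rho\ge\rho_k$ whenever $r_{k-1}<n$.

*Proof.* For $\ell\neq0$, let
$$
a(\ell):=\frac{h(\ell)}{p(\ell)},\qquad\eta(\ell):=\frac{q(\ell)}{p(\ell)}\ge\varepsilon .
$$
By Lemma 1 and compactness, $a$ attains a minimum $\underline a>0$. Set
$$
\kappa:=\varepsilon\Big(\frac{1-\theta}{\mu}-\theta\Big)\ge0,\qquad\text{so that}\qquad
\rho_k=\theta\varepsilon+\kappa\sum_{j=0}^{k-1}\mu^{-j}.
$$

*Step 1: every direction is excited.* Fix $\ell\ne0$ and write $\eta=\eta(\ell)$. In (4), take $g$ with $a(g)=\underline a$. This gives $\eta<\lambda$ and
$$
\underline a\ge\alpha:=\frac{(1-\theta)\eta}{\lambda-\eta}.
$$
Since $\eta\ge\varepsilon$ and $\theta\le\theta^\star$,
$$
\alpha-\theta\eta=\eta\Big(\frac{1-\theta}{\lambda-\eta}-\theta\Big)\ge\kappa. \tag{9}
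$$
In particular, $\underline a\ge\theta\varepsilon+\kappa=\rho_1$.

*Step 2: the excitation grows towards the input.* Let $\theta<\theta^\star$, so that $\kappa>0$. We claim that if $\ell\neq0$ and $\ell\bar B=0$, then $g:=\ell A$ is nonzero and
$$
\mu\big(a(g)-\underline a\big)\ge a(\ell)-\underline a+\kappa. \tag{10}
$$
If $g=0$, Lemma 2(i) and (9) give $a(\ell)\le\theta\eta<\alpha\le\underline a$, which is impossible. Hence $g\ne0$. In (5), choose $x$ with $|gx|=p(g)$ to get
$$
p(g)+q(\ell)\Big(1+\frac{1-\theta}{a(g)}\Big)\le\lambda p(\ell).
$$
Multiplying by $a(g)/p(\ell)$ and then using Lemma 2(i),
$$
(\lambda-\eta)a(g)\ge\frac{h(g)}{p(\ell)}+(1-\theta)\eta\ge a(\ell)+(1-2\theta)\eta .
$$
Subtract $(\lambda-\eta)\underline a$ from both sides. Since $1-\lambda+\eta>0$, $\underline a\ge\alpha$ and $(\lambda-\eta)\alpha=(1-\theta)\eta$,
$$
\begin{aligned}
(\lambda-\eta)\big(a(g)-\underline a\big)
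&\ge a(\ell)-\underline a+(1-\lambda+\eta)\alpha+(1-2\theta)\eta\\
&=a(\ell)-\underline a+\alpha-\theta\eta .
\end{aligned}
$$
Now (10) follows from (9), $\lambda-\eta\le\mu$ and $a(g)\ge\underline a$.

*Step 3: counting dimensions.* If $\theta=\theta^\star$, it suffices to prove (8) for $k=1$, which does not use Step 2. Suppose that (8) fails for some $k$. By Lemma 2(ii), there is a nonzero $\ell\in\mathcal L_k(\rho_k)$. Apply (10) successively to $\ell,\ell A,\dots,\ell A^{k-2}$, starting from $a(\ell)\ge\underline a$. We obtain $\ell A^{k-1}\ne0$ and
$$
a(\ell A^{k-1})\ge\underline a+\kappa\sum_{j=1}^{k-1}\mu^{-j}\ge\rho_k .
$$
This contradicts (6). ∎

The proof only uses consistent pairs with $\hat B=B$. Hence Theorem 1 remains true if $B$ is known exactly.

None of the numbers $\rho_k$ can be increased. In fact, a single experiment meets all the bounds at once.

**Theorem 2.** Let $\theta<\theta^\star$, $\mathcal S=\{x:|x|_1\le1\}$ and $\mathcal D=\varepsilon\mathcal S$. Let $\nu_1,\dots,\nu_m$ be positive integers with sum $n$ and maximum $\nu$. There are a pair $(A,B)$ with these controllability indices and one trajectory from the origin, with disturbance level $\theta$ and $T\le2n(\nu+2)$, whose data certify $\mathcal S$ and satisfy
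$$
\dim\mathcal W(\sigma)\le n-r_k\qquad\forall k\ge1,\ \forall\sigma>\rho_k. \tag{11}
$$
The excursion of these data is exactly $\rho_\nu$.

*Proof.* From (7), $\rho_0=\theta\varepsilon$ and $\mu\rho_k=\rho_{k-1}+(1-2\theta)\varepsilon$. Let $\gamma_k:=(\rho_{k-1}-\theta\varepsilon)/\rho_k$. Then $\gamma_1=0$, $\gamma_k>0$ for $k\ge2$, and
$$
\gamma_k\rho_k+\theta\varepsilon=\rho_{k-1},\qquad
\gamma_k\rho_k+(1-\theta)\varepsilon=\mu\rho_k. \tag{12}
$$
Label the standard basis of $\mathbb R^n$ as $e_{i,k}$, with $1\le i\le m$ and $1\le k\le\nu_i$. Define
$$
Ae_{i,1}=0,\qquad Ae_{i,k}=\gamma_ke_{i,k-1}\ \ (k\ge2),\qquad
B=\begin{bmatrix}e_{1,\nu_1}&\cdots&e_{m,\nu_m}\end{bmatrix}.
$$
Then $r_k=\sum_i\min\{k,\nu_i\}$, so the controllability indices are as required.

For each $(i,k)$, put $f:=e_{i,\max\{k-1,1\}}$. For each sign, perform the next run, in which all unspecified inputs and disturbances are zero.

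1. Use one input to move from the origin to $\rho_{\nu_i}e_{i,\nu_i}$.
2. For $j=\nu_i,\dots,k+1$, let $d=\theta\varepsilon e_{i,j-1}$. By (12), this moves $\rho_je_{i,j}$ to $\rho_{j-1}e_{i,j-1}$.
3. At the state $\rho_ke_{i,k}$, let $d=\pm\theta\varepsilon f$.
4. Wait until the state returns to the origin.

Each run takes at most $\nu+2$ steps, and the $2n$ runs concatenate into one trajectory. By (12) and $\theta\varepsilon\le\rho_1$, every recorded state has the form $c\,e_{i,j}$ with $|c|\le\rho_j$. States with gauge above $\rho_k$ thus lie in the span of the $e_{i,j}$ with $j>k$, which has dimension $n-r_k$. This proves (11) and, together with item 1, that $\rho=\rho_\nu$.

Finally, let $(\hat A,\hat B)\in\mathcal C$ and $v:=\rho_k(\hat A-A)e_{i,k}$. The two transitions in item 3 give $|v\pm\theta\varepsilon f|_1\le\varepsilon$. Since $f$ is a basis vector, one of these two norms equals $|v|_1+\theta\varepsilon$. Hence $|v|_1\le(1-\theta)\varepsilon$ and, by (12),
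$$
|\hat Ae_{i,k}|_1\le\gamma_k+\frac{(1-\theta)\varepsilon}{\rho_k}=\mu .
$$
Therefore $|\hat Ax+d|_1\le\mu+\varepsilon=\lambda$ for all $x\in\mathcal S$ and $d\in\mathcal D$, which is (2) with $u=0$. ∎

**Remark 1.** Stability of this plant is inessential. Replacing $A$ with $A+BF$ and each input $u$ with $u-Fx$ leaves the states unchanged, and the new data certify $\mathcal S$ with the gain $-F$. Extremal plants can thus have any characteristic polynomial. On the other hand, Theorem 2 is a sharpness result and not an exploration algorithm: for $\theta>0$ it uses a favourable disturbance.

The two theorems determine the least excursion for all disturbance levels.

**Corollary 1.** Fix $\lambda$, $\varepsilon$, $\theta$ and $\nu$. Consider all sets satisfying Assumption 1, all plants with controllability index $\nu$, and all certifying trajectories from the origin with disturbance level $\theta$. Over these,
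$$
\inf\rho=
\begin{cases}
\rho_\nu & \text{if }0\le\theta<\theta^\star,\\[1mm]
\varepsilon/(1+\mu) & \text{if }\theta^\star\le\theta\le1,
\end{cases}
$$
and the infimum is attained in the first case.

*Proof.* The first case follows from Theorems 1 and 2. In the second case, use Theorem 2 with levels $\theta'\uparrow\theta^\star$. These data also have level $\theta$, and by (7) their excursions tend to $\varepsilon/(1+\mu)$.

Conversely, suppose $\rho<\varepsilon/(1+\mu)$, and choose $c>\mu$ with $(1+c)\rho\le\varepsilon$. All recorded states are in $(\rho/\varepsilon)\mathcal D$, so $(cI,0)\in\mathcal C$. For this pair, (2) fails when $|x|_{\mathcal S}=1$ and $d=\varepsilon x$. ∎

Beyond $\theta^\star$, the disturbance can supply the excitation that the input cannot deliver. Below $\theta^\star$, Theorem 1 also counts the violations.

**Corollary 2.** Let data with disturbance level $\theta<\theta^\star$ certify $\mathcal S$. Let $k_0$ be the number of indices $k\ge1$ with $\rho_k\le1$, which depends only on $\lambda,\varepsilon,\theta$. Then at least
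$$
n-(m+N)k_0
$$
linearly independent recorded states lie outside $\mathcal S$. In particular, for $\lambda=1$ and $\theta=0$, safe data can certify $\mathcal S$ only if
$$
m+N\ge n\log_2\frac1{1-\varepsilon}. \tag{13}
$$

*Proof.* Apply (8) with $k=k_0+1$. For $\lambda=1$ and $\theta=0$ we have $\rho_k=(1-\varepsilon)^{-k}-1$, so $(1-\varepsilon)^{-k_0}\le2$. Safe data require $n\le(m+N)k_0$, which gives (13). ∎

In this regime, safe certification needs a number of actuators or restarts proportional to the number of states, however long the experiment is.

**Remark 2.** The idea of using a direction that the first blocks of the controllability matrix miss comes from Pasqualetti et al. (2014, Thm. 3.1). For diagonalizable $A$, they bound the least eigenvalue of the controllability Gramian in terms of the spectrum and the eigenvector condition number. Attenuating chains also underlie the examples of Tsiamis and Pappas (2021), who observe that these examples need exponentially many samples or exponentially large inputs. Theorem 1 assumes no attenuation and no conditioning, because the certificate itself forces the attenuation. It therefore covers every plant, and it has exact constants.

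Peregudin and Dinh (2026a) find exact noise limits for stabilizing scalar plants under energy-bounded noise. Peregudin and Dinh (2026b) relate the multivariable limit to the least singular value of the controllability matrix, under spectral conditions and up to dimension-dependent constants. Neither work constrains the state during the experiment.

**Remark 3.** Redesigning the set does not remove the exponential growth. Suppose that the data certify a C-set $\mathcal S'$ with $\mathcal D\subseteq\mathcal S'\subseteq\mathcal S$. Then $\varepsilon\mathcal S'\subseteq\mathcal D$ and $|x|_{\mathcal S}\ge\varepsilon|x|_{\mathcal S'}$. For $\theta\le\theta^\star$, Theorem 1 applied to $\mathcal S'$ gives (8) for $\mathcal S$, with $\varepsilon\rho_k$ in place of $\rho_k$.

### 3.1 Excursion needed by the linear program for noisy data

Restarts and large disturbances can lift the obstruction of Theorem 1. The program of Bisoffi et al. (2019, Prop. 1) has a further one, which they cannot lift. For polyhedral $\mathcal S$ and $\mathcal D$, that program asks, besides input constraints, for a matrix $G_K$ with rows $g_1,\dots,g_T$ such that
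$$
X_{0,T}G_K=I,\qquad X_{1,T}G_Ks-T(g_js)\,d+w\in\mathcal S \tag{14}
$$
for all $j$, all vertices $s$ of $\mathcal S$ and all vertices $d,w$ of $\mathcal D$.

**Proposition 1.** Under Assumption 1, for any $\theta$ and $N$, feasibility of (14) implies $\rho\ge n\varepsilon/(1-\varepsilon)$. Hence (14) is infeasible on safe data if $\varepsilon>1/(n+1)$.

*Proof.* Apply any $\ell\ne0$ to (14). By symmetry of $\mathcal D$, $q(\ell)(1+T|g_js|)\le p(\ell)$. Thus $Tp(g_j)\le(1-\varepsilon)/\varepsilon$. Denoting by $x_j$ the columns of $X_{0,T}$,
$$
n=\operatorname{tr}(X_{0,T}G_K)=\sum_{j=1}^Tg_jx_j\le\rho\,\frac{1-\varepsilon}{\varepsilon}.\qquad∎
$$

## 4. LARGER DISTURBANCES AND WEAKER GUARANTEES

### 4.1 Zonotopes and ellipsoids

By Theorem 2 and the proof of Corollary 1, short safe experiments can certify the 1-norm ball when $\theta\ge\theta^\star$. Boxes and ellipsoids behave differently, as a consequence of the next fact. It is a form of a classical estimate of Figiel et al. (1977). We include a proof, based on the change of coordinates of Lewis (1978), to fix the constant.

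**Fact 1.** Let $\mathcal S$ be a centered zonotope or ellipsoid, and let $\mathcal L$ be a space of row vectors of dimension $s\ge1$. Let $y_1,\dots,y_T$ satisfy $|\ell y_t|\le p(\ell)$ for all $\ell\in\mathcal L$. Then some nonzero $\ell\in\mathcal L$ satisfies
$$
\max_t|\ell y_t|\le\sqrt{\frac{\pi\ln(2T)}{s}}\;p(\ell).
$$

*Proof.* We first identify $\mathcal L$ with $\mathbb R^s$ in such a way that
$$
p(z)\le\sqrt s\,|z|\quad\forall z\in\mathbb R^s,\qquad\mathbb E\,p(\zeta)\ge s\sqrt{2/\pi}, \tag{15}
$$
where $\zeta$ is a standard Gaussian vector. For an ellipsoid, choose coordinates with $p(z)=\sqrt s\,|z|\ge|z|_1$.

For a zonotope, $p(z)=\sum_i|v_i^\top z|$ with nonzero vectors $v_i$ spanning $\mathbb R^s$. Let $M$ minimize $\sum_i|Mv_i|$ subject to $\det M=1$. By stationarity, $\sum_i(Mv_i)(Mv_i)^\top/|Mv_i|$ is a multiple of $I$. After a change of coordinates, we may thus assume $\sum_iv_iv_i^\top/|v_i|=I$. Taking traces gives $\sum_i|v_i|=s$, hence the second part of (15). The first part follows from the Cauchy–Schwarz inequality.

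By (15), each $y_t$ acts on $\mathbb R^s$ as a linear form of norm at most $\sqrt s$. The standard bound for Gaussian maxima gives $\mathbb E\max_t|\zeta y_t|\le\sqrt{2s\ln(2T)}$. Comparing this with $\mathbb E\,p(\zeta)$ proves the claim. ∎

**Theorem 3.** Under Assumption 1, let $\mathcal S$ be a centered zonotope or ellipsoid, and let data with any disturbance level $\theta<1$ certify $\mathcal S$. With $\delta:=(1-\theta)\varepsilon/\mu$,
$$
\dim\mathcal W\Big(\frac{\delta}{2}\,\mu^{1-k}\Big)\ge n-r_{k-1}-\frac{4\pi\ln(2T)}{\delta^2}\qquad\forall k\ge1. \tag{16}
$$

*Proof.* Let $\mathcal L:=\mathcal L_k(\delta\mu^{1-k}/2)$ and $s:=\dim\mathcal L$. By Lemma 2(ii), it suffices to show $s\le4\pi\delta^{-2}\ln(2T)$, and we may assume $s\ge1$.

For $\ell\in\mathcal L$, write $\ell_j:=\ell A^j$. By (5), $p(\ell_{j+1})+q(\ell_j)\le\lambda p(\ell_j)$ for $j\le k-2$. Therefore
$$
p(\ell_{k-1})\le\mu^{k-1}p(\ell),\qquad\sum_{j=0}^{k-2}q(\ell_j)\le p(\ell). \tag{17}
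$$
To the state $x(t)$ of a recorded trajectory, associate the vector
$$
y:=\sum_{j=0}^{\min\{t,k-1\}-1}A^jd(t-1-j).
$$
These vectors do not depend on $\ell$, and at most $T$ of them are nonzero. By (17), $|\ell y|\le p(\ell)$ on $\mathcal L$.

By the definition of $\mathcal L$, we have $\ell x(t)=\ell y$ if $t<k-1$, and $\ell x(t)=\ell y+\ell_{k-1}x(t-k+1)$ otherwise. With (6) and (17), this yields
$$
h(\ell)\le\max_y|\ell y|+\frac\delta2\,p(\ell).
$$
On the other hand, (4) and $q\ge\varepsilon p$ give $h\ge\delta p$. Hence $\max_y|\ell y|\ge\delta p(\ell)/2$ on all of $\mathcal L$, and Fact 1 gives the bound on $s$. ∎

For one input and one trajectory from the origin, take $k=\lceil n/2\rceil$ in (16). Then
$$
\rho\ge\frac{(1-\theta)\varepsilon}{2}\,\mu^{-n/2}\qquad\text{or}\qquad T\ge\frac12\exp\Big(\frac{\delta^2n}{8\pi}\Big).
$$
Any fixed overestimate of the disturbance thus has an exponential cost for these sets. No such claim is made for $\theta=1$. In that case, suitable random disturbances make $\mathcal C$ shrink to the true plant (Li et al., 2024).

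### 4.2 Adaptive control from the origin

Definition 1 asks for a guarantee from every point of $\mathcal S$. One may hope to do better by starting the controller at the origin and letting it continue to learn. For small disturbance levels, the exponential rate of Theorem 1 with $\lambda=1$ is unchanged.

**Theorem 4.** Under Assumption 1, let the data have disturbance level $\theta<\varepsilon^2$. Suppose that some deterministic policy $u(t)=\pi_t(x(0),\dots,x(t))$ keeps the solution from $x(0)=0$ in $\mathcal S$ for all times, all pairs in $\mathcal C$ and all disturbances in $\mathcal D$. Then
$$
\dim\mathcal W\big(\varepsilon(\varepsilon^2-\theta)(1-\varepsilon)^{-k}\big)\ge n-r_{k-1}\qquad\forall k\ge1.
$$

*Proof.* Let $\sigma:=\varepsilon(\varepsilon^2-\theta)(1-\varepsilon)^{-k}$ and suppose that the claim fails. Take a nonzero $\ell\in\mathcal L_k(\sigma)$, and write $\ell_j:=\ell A^j$ and $Q_i:=\sum_{j=i}^{k-1}q(\ell_j)$.

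Run the policy on the true plant. For $0\le i\le k-1$,
$$
\ell_ix(k-i)=\ell_{k-1}Bu(0)+\sum_{j=i}^{k-1}\ell_jd(k-1-j).
$$
The input $u(0)$ does not depend on the disturbances, and $x(k-i)\in\mathcal S$. Hence $Q_i\le p(\ell_i)\le q(\ell_i)/\varepsilon$, and so $Q_{i+1}=Q_i-q(\ell_i)\le(1-\varepsilon)Q_i$. It follows that
$$
\varepsilon p(\ell_{k-1})\le Q_{k-1}\le(1-\varepsilon)^{k-1}p(\ell).
$$
Using Lemma 2(i) repeatedly and then (6),
$$
h(\ell)\le h(\ell_{k-1})+\theta Q_0\le\Big(\frac{\sigma'(1-\varepsilon)^{k-1}}{\varepsilon}+\theta\Big)p(\ell). \tag{18}
$$

Next, fix $c>h(\ell)$ and run the policy on the pairs (3) with $g=\ell$. Choose $d(0)$ so that $x(1)=Bu(0)+d(0)$ satisfies $|\ell x(1)|\ge q(\ell)\ge\varepsilon p(\ell)$. All these pairs produce the same $x(1)$, and thus the same $u(1)$. Since $x(2)\in\mathcal S$ for all $w$ and $d(1)$ in $\mathcal D$,
$$
q(\ell)\Big(1+\frac{(1-\theta)\varepsilon p(\ell)}{c}\Big)\le p(\ell).
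$$
Letting $c\downarrow h(\ell)$ gives $h(\ell)\ge(1-\theta)\varepsilon^2p(\ell)/(1-\varepsilon)$. Together with (18),
$$
\sigma'\ge\varepsilon\big(\varepsilon^2-\theta(1-\varepsilon+\varepsilon^2)\big)(1-\varepsilon)^{-k}\ge\sigma,
$$
which contradicts $\sigma'<\sigma$. ∎

## 5. NUMERICAL EXAMPLE

We take $\lambda=0.84$, as in Bisoffi et al. (2019), and $\varepsilon=0.04$. Then $\mu=0.8$, $\theta^\star=5/9$ and
$$
\rho_k=0.04\,\theta+0.2\,(1-1.8\,\theta)(1.25^k-1).
$$
Table 1 reports the values in Corollaries 1 and 2.

*Table 1. Least excursion (rounded) and the number $k_0$.*

| $\theta$ | $\nu=10$ | $\nu=20$ | $\nu=40$ | $k_0$ |
|---|---|---|---|---|
| $0$ | 1.66 | 17.1 | 1504 | 8 |
| $1/4$ | 0.92 | 9.44 | 827 | 10 |
| $1/2$ | 0.19 | 1.73 | 150 | 17 |
| $\ge5/9$ | 0.022 | 0.022 | 0.022 | – |

For instance, take any single-input plant of order 40 whose disturbance bound includes a safety factor of two. A certifying experiment from the origin records at least 23 linearly independent states outside $\mathcal S$, and one of them exceeds the constraints by a factor of at least 150.

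For a specific plant, Lemmas 1 and 2 can give more than the universal bound. The example of Bisoffi et al. (2019) has
$$
A=\begin{bmatrix}4/5&1/2\\-2/5&6/5\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
$$
and $\mathcal S$ has vertices $\pm(6,-1/2)$ and $\pm(-2,7/2)$. They report an admissible gain with contractivity $0.758$. With $\mathcal D=0.04\,\mathcal S$, the model-based problem is therefore feasible for $\lambda=0.84$.

Now consider certifying data from the origin with $\theta=0$. For $\ell=g=\begin{bmatrix}1&0\end{bmatrix}$, we have $p(\ell)=6$, $q(\ell)=0.24$ and $p(\ell A)=4.55$. At $x=(6,-1/2)$, inequality (5) reads
$$
4.55+0.24\Big(1+\frac6{h(\ell)}\Big)\le5.04,
$$
so $h(\ell)\ge5.76$. Lemma 2(i) gives $h(\ell)\le4.55\,\rho$, and hence $\rho>1.26$. Even for this second-order plant, no such experiment is safe.

## 6. CONCLUSIONS

For a symmetric disturbance set containing $\varepsilon\mathcal S$, we have determined the least excursion, over plants of given controllability index, of an experiment from the origin that certifies robust invariance or $\lambda$-contractivity of $\mathcal S$. Below the disturbance level $1/(1+\lambda-\varepsilon)$, it is exponential in the index, and the violations span all but a bounded number of directions per input or restart. An exponential cost remains for centered zonotopes and ellipsoids at every level below one, and for adaptive control from the origin at levels below $\varepsilon^2$. These results assume no prior knowledge of $A$. We leave open how much such knowledge is needed to make a safe experiment sufficient.

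## REFERENCES

Ahmadi, A.A., Chaudhry, A., Sindhwani, V., and Tu, S. (2023). Safely learning dynamical systems. arXiv:2305.12284.

Bisoffi, A., De Persis, C., and Tesi, P. (2019). Data-based guarantees of set invariance properties. arXiv:1911.12293.

Bisoffi, A., De Persis, C., and Tesi, P. (2023). Controller design for robust invariance from noisy data. *IEEE Trans. Autom. Control*, 68. arXiv:2007.13181.

Blanchini, F. and Miani, S. (2008). *Set-Theoretic Methods in Control*. Birkhäuser.

De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Trans. Autom. Control*, 65(3), 909–924.

Figiel, T., Lindenstrauss, J., and Milman, V.D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139, 53–94.

Lewis, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 207–212.

Li, Y., Yu, J., Conger, L., Kargin, T., and Wierman, A. (2024). Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis. arXiv:2309.14648.

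Pasqualetti, F., Zampieri, S., and Bullo, F. (2014). Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.*, 1(1), 40–52.

Peregudin, A. and Dinh, N.T. (2026a). Exact noise limits for bounded scalar stabilization experiments. arXiv:2609.39895.

Peregudin, A. and Dinh, N.T. (2026b). Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187.

Tsiamis, A. and Pappas, G.J. (2021). Linear systems can be hard to learn. arXiv:2104.01120.

Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G.J. (2022). Learning to control linear systems can be hard. *Proc. Conf. Learning Theory*, 3820–3857.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Autom. Control*, 65(11), 4753–4768.

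Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Syst. Control Lett.*, 54(4), 325–329.

Zeng, X., Liu, Z., Du, Z., Ozay, N., and Sznaier, M. (2023). On the hardness of learning to stabilize linear systems. arXiv:2311.11151.

Zhong, B., Zamani, M., and Caccamo, M. (2022). Synthesizing safety controllers for uncertain linear systems: A direct data-driven approach. arXiv:2206.00354.
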